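\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\prefix}{\sqsubseteq}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\cdim}{\mathrm{cdim}}
\newcommand{\cDim}{\mathrm{cDim}}
\newcommand{\dom}{\mathrm{dom}\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\title{{\bf The Initial Capital of Constructive Gales}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A constructive gale is computable from its initial capital. We ask
what this number must be if the gale is to replace the constructive
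supergales. For computable $0<r\le t<1$, a positive real is the initial
capital of a constructive $t$-gale that succeeds wherever any
constructive $r$-supergale does if and only if it is left-c.e.\ and no
constructive $(r/t)$-supergale succeeds on its binary expansion. This
fails for $r<t=1$. For computable $0<r<t\le 1$, the least possible
dimension of the capital is $r/t$, and it becomes $1-t+r$ if the gale
must dominate the supergales. For individual sequences, bounding the
strong dimension of the capital yields a family of dimensions, which we
characterize by weighted two-part codes.
\end{abstract}

\section{Introduction}

Lutz \cite{Lutz} defined constructive dimension by means of
constructive supergales. Hitchcock \cite{Hitchcock} and, independently,
Fenner \cite{Fenner} proved that gales give the same dimension.
Hitchcock deduced that for computable $r<t$ a single constructive
$t$-gale is \emph{successively optimal} for the constructive
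$r$-supergales: it succeeds wherever one of them does. He contrasted
this with \emph{multiplicative optimality}, which requires domination
up to a constant factor.

Passing to gales has a cost. The initial capital of a constructive
supergale can always be rounded up to an integer. A constructive gale
with a computable exponent, on the other hand, is computable from its
initial capital, so all of its noncomputable information must be
stored in that number. Which numbers hold enough of it?

Questions of this form have been answered for prefix-free machines.
Calude, Hertling, Khoussainov, and Wang \cite{CHKW} and Ku\v{c}era and
Slaman \cite{KS} showed that the halting probabilities of optimal
machines are the left-c.e.\ Martin-L\"of random reals in $(0,1)$.
Tadaki \cite{Tadaki09} and Calude, Hay, and Stephan \cite{CHS} obtained
analogous representations of the left-c.e.\ reals with
$K(\alpha\res n)\ge\rho n-O(1)$. For gales the relevant condition turns
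out to be the \emph{strong} $\rho$-randomness of Calude, Staiger, and
Terwijn \cite{CST}, which is in general more restrictive \cite{RS}.

Our main theorem says that, for computable $0<r\le t<1$, the initial
capitals of the constructive $t$-gales that are successively optimal
for the constructive $r$-supergales are exactly the positive left-c.e.\
strongly $(r/t)$-random reals. Thus the gap between $r$ and $t$ in
Hitchcock's theorem measures precisely how far from random the capital
may be. The characterization remains true for $r=t=1$ but is false for
$r<t=1$. The capital also separates the two kinds of optimality. When
$0<r<t<1$, its least dimension is $r/t$ for one and the larger number
$1-t+r$ for the other.

We then ask the same question for a single sequence. Admitting only
gales whose capital has strong dimension at most $\rho\in(0,1]$ defines
a dimension $\cdim_\rho$. We show that it is the lower growth rate of a
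Legendre transform of Kolmogorov's structure function, and we determine
all the functions $\rho\mapsto\cdim_\rho(S)$ that occur.

\section{Preliminaries}

We write $\lambda$ for the empty string, $\prefix$ for the prefix
relation, $\C$ for the set of infinite binary sequences, and $S\res n$
for the first $n$ bits of $S$. Logarithms have base 2. A real is
\emph{left-c.e.} if it is the limit of a computable increasing sequence
of rationals. A function $g:\{0,1\}^*\to[0,\infty)$ is
\emph{constructive} if $g(w)$ is left-c.e.\ uniformly in $w$. For each
computable real $s$, rational or not, the maps
$n\mapsto\lfloor sn\rfloor$ and $n\mapsto\lceil sn\rceil$ are
computable.

A real $\alpha>0$ is uniquely of the form $\alpha_0+0.B$, where
$\alpha_0\in\N$ and $B\in\C$ has infinitely many 1's. We apply notions
defined for sequences to $\alpha$ by applying them to $B$. When
$\alpha$ is understood, we put
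\[
q_u=\alpha_0+0.u,\qquad I_u=(q_u,\;q_u+2^{-|u|}]
\]
for each string $u$. Then $u$ is a prefix of $\alpha$ exactly when
$\alpha\in I_u$.

Fix an optimal prefix-free machine $U$, with Kolmogorov complexity $K$
and halting probability $\Omega=\sum_{p\in\dom U}2^{-|p|}<1$. A
sequence $S$ is Martin-L\"of random if and only if
$K(S\res n)\ge n-O(1)$. See \cite{DH} for this and other background.

\section{Gales and Measures}

\begin{definition}
A \emph{semimeasure} is a function $\nu:\{0,1\}^*\to[0,\infty)$ with
$\nu(w)\ge\nu(w0)+\nu(w1)$ for all $w$. It is a \emph{measure} if
equality always holds. For $s\ge0$ let
\[
\nu^{(s)}(w)=2^{s|w|}\nu(w).
\]
The functions $d=\nu^{(s)}$ are the \emph{$s$-supergales}, and those
arising from measures are the \emph{$s$-gales}. A \emph{martingale} is
a 1-gale. The \emph{initial capital} of $d$ is
$d(\lambda)=\nu(\lambda)$. We say that $d$ \emph{succeeds} on $S$, and
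write $S\in S^\infty[d]$, if $d$ is unbounded on the prefixes of $S$.
\end{definition}

For computable $s$, the function $\nu^{(s)}$ is constructive if and
only if $\nu$ is. The \emph{constructive dimension} $\cdim(S)$ is the
infimum of the $s$ for which a constructive $s$-supergale succeeds on
$S$. It and the \emph{constructive strong dimension} satisfy
\cite{Mayordomo,AHLM}
\[
\cdim(S)=\liminf_{n\to\infty}\frac{K(S\res n)}{n},\qquad
\cDim(S)=\limsup_{n\to\infty}\frac{K(S\res n)}{n}.
\]

\begin{definition}
Let $s\in(0,1]$ be computable.
\begin{enumerate}
\item A sequence is \emph{strongly $s$-random} if no constructive
$s$-supergale succeeds on it.
\item A supergale is \emph{successively $s$-optimal} if it succeeds on
every sequence that is not strongly $s$-random.
\item A supergale $d$ is \emph{multiplicatively $s$-optimal} if every
constructive $s$-supergale is bounded by a constant multiple of $d$.
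\end{enumerate}
\end{definition}

Strong 1-randomness is Martin-L\"of randomness. Since
$w\mapsto\sum_{v\sqsupseteq w}2^{-K(v)}$ is a constructive semimeasure,
every strongly $s$-random $S$ has $K(S\res n)\ge sn-O(1)$.
Multiplicative optimality implies successive optimality, and either
forces the initial capital to be positive.

\begin{theorem}[Lutz \cite{Lutz}]
For each computable $s\in(0,1]$ there is a multiplicatively $s$-optimal
constructive $s$-supergale $\bd^{(s)}$ with $\bd^{(s)}(\lambda)\le1$.
\end{theorem}

A semimeasure $\nu$ sums to at most $\nu(\lambda)$ over a prefix-free
set. Hence
\begin{equation}\label{eq:kraft}
\sum_{w\in P}2^{-s|w|}\le 1/c
\quad\text{if $P$ is prefix-free and $\bd^{(s)}>c>0$ on $P$.}
\end{equation}

The first lemma is a quantitative form of the familiar fact that a
constructive measure is computable from its total mass.

\begin{lemma}\label{le:read}
Let $\mu$ be a constructive measure and $\alpha=\mu(\lambda)$. There is
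a partial computable function $(q,w)\mapsto\mu_q(w)\in\Q$ which, for
rational $q<\alpha$, is defined, is nondecreasing in $q$, and satisfies
$0\le\mu_q(w)\le\mu(w)$ and
\[
\sum_{|w|=n}\bigl(\mu(w)-\mu_q(w)\bigr)\le\alpha-q
\qquad\text{for all }n.
\]
\end{lemma}

\begin{proof}
Let $h(w,i)\ge0$ be computable rationals, nondecreasing in $i$, with
limit $\mu(w)$. Set $\mu_q(w)=h(w,i)$ for the least $i$ with
$\sum_{|v|=|w|}h(v,i)\ge q$. The assertions follow from
$\sum_{|v|=n}\mu(v)=\alpha$.
\end{proof}

The \emph{$q$-successor} of $w$ is the string $wb$, $b\in\{0,1\}$, with
the smaller value of $\mu_q$, ties going to $w0$. For $q<\alpha$ it
satisfies
\begin{equation}\label{eq:succ}
\mu(wb)\le\tfrac12\mu(w)+(\alpha-q).
\end{equation}

\begin{notation}
Let $\pi_w$ be the uniform probability measure on the extensions of
$w$. Thus $\pi_w(v)$ is $1$ if $v\prefix w$, is $2^{|w|-|v|}$ if
$w\prefix v$, and is $0$ otherwise. A \emph{mixture} is a measure
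$\sum_{i\in\N}b_i\pi_{w_i}$ given by a computable sequence of strings
$w_i$ and positive rational \emph{weights} $b_i$ with finite sum.
Mixtures are constructive.
\end{notation}

The next lemma builds a mixture from covers that need not be effective.
With a supergale in place of the gale, it is essentially the
equivalence of vehement and strong randomness; see
\cite[Section 8]{HHSY}. The proof adapts the capping of masses in
Frostman's lemma.

\begin{lemma}\label{le:cover}
Let $s\in(0,1]$ be computable and let $A_0,A_1,\ldots$ be uniformly
c.e.\ sets of strings. Suppose that for each $k$ and each finite
$F\subseteq A_k$, some set $Q$ with $\sum_{v\in Q}2^{-s|v|}\le4^{-k}$
contains a prefix of every string in $F$. Then there is a mixture $\nu$
such that $\nu^{(s)}$ succeeds on every sequence that has a prefix in
each $A_k$.
\end{lemma}

\begin{proof}
Let $c(v)=2^{-\lceil s|v|\rceil}$. We build measures $\nu_k$, starting
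from zero. When $w$ enters $A_k$, compute
$b=\min_{v\prefix w}(c(v)-\nu_k(v))$, and add $b\pi_w$ to $\nu_k$ if
$b>0$. From then on, some $v\prefix w$ has $\nu_k(v)\ge c(v)$.

At any stage, let $F$ be the part of $A_k$ enumerated so far, and take
$Q$ as in the hypothesis. We may assume that $Q$ is prefix-free. If
$v\in Q$, each $w\in F$ either extends $v$ or is incomparable with it,
so every step that has increased $\nu_k(v)$ has left it at most $c(v)$.
Therefore $\nu_k(\lambda)=\sum_{v\in Q}\nu_k(v)\le4^{-k}$.

Let $\nu=\sum_i2^{-i}\pi_\lambda+\sum_k2^k\nu_k$, where the first sum
only keeps the list of terms infinite. This is a mixture. A sequence
with a prefix in $A_k$ has a prefix $v$ with $\nu^{(s)}(v)\ge2^{k-1}$.
\end{proof}

\begin{corollary}\label{co:mixture}
For each computable $r\in(0,1]$ there is a mixture $\nu$ such that
$\nu^{(r)}$ is successively $r$-optimal.
\end{corollary}

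\begin{proof}
Take $A_k=\{w\mid\bd^{(r)}(w)>4^k\}$, let $Q$ consist of the minimal
elements of $F$, and use \eqref{eq:kraft}.
\end{proof}

\begin{remark}
Hitchcock \cite{Hitchcock} asked whether successively $r$-optimal
constructive $r$-gales exist, and whether multiplicatively $r$-optimal
constructive $t$-gales exist for $t>r$. We need both existence
statements in our range of exponents, and they are contained in
Corollary \ref{co:mixture} and Theorem \ref{th:least}. Our concern is
with the capital that such gales can have.
\end{remark}

\section{The Capital of Optimal Gales}

\begin{theorem}\label{th:main}
Let $0<r\le t<1$ be computable and let $\alpha>0$. The following are
equivalent.
\begin{enumerate}
\item[(1)] $\alpha$ is the initial capital of a successively
$r$-optimal constructive $t$-gale.
\item[(2)] $\alpha$ is left-c.e.\ and strongly $(r/t)$-random.
\end{enumerate}
The implication from (2) to (1) also holds when $t=1$.
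\end{theorem}

The construction of the gale rests on two lemmas. In both,
$\rho\in(0,1]$ is computable and $0=a_0<a_1<\cdots$ is a computable
sequence of rationals with limit $\alpha$. The first says that strong
$\rho$-randomness forces slow convergence. Its case $\rho=1$ is the
theorem of Ku\v{c}era and Slaman \cite{KS}.

\begin{lemma}\label{le:holder}
If $\alpha$ is strongly $\rho$-random, then for every computable
sequence of positive rationals $b_i$ with finite sum there is a
constant $C$ such that
\begin{equation}\label{eq:holder}
\sum_{i\ge j}b_i\le C(\alpha-a_j)^\rho\qquad\text{for all }j.
\end{equation}
\end{lemma}

\begin{proof}
Let $J_u=[q_u-2^{-|u|},\,q_u+2^{-|u|}]$ and
$\theta(u)=\sum_{i:\,a_i\in J_u}b_i$. Fix an integer
$c\ge5\sum_ib_i$. The sets
\[
A_k=\{u\mid\theta(u)>c\,4^k2^{-\rho|u|}\}
\]
are uniformly c.e. We check the hypothesis of Lemma \ref{le:cover} with
$s=\rho$.

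Given a finite $F\subseteq A_k$, go through it in order of increasing
length, selecting each string whose interval $J_u$ is disjoint from
those already selected. Let $G$ be the selected set. For every
$u\in F$ there is a $v\in G$ with $|v|\le|u|$ and
$J_u\cap J_v\ne\emptyset$, so that $|q_u-q_v|\le2\cdot2^{-|v|}$. For a
given $v$ this leaves at most five possibilities for $u\res|v|$. These
prefixes form a set $Q$ with
\[
\sum_{v\in Q}2^{-\rho|v|}\le5\sum_{v\in G}2^{-\rho|v|}
\le\frac{5}{c\,4^k}\sum_{v\in G}\theta(v)\le4^{-k}.
\]

Since $\alpha$ is strongly $\rho$-random, Lemma \ref{le:cover} shows
that some $A_k$ contains no prefix of $\alpha$. Suppose that
$\alpha-a_j\le1$. Choose $n$ with $2^{-n-1}<\alpha-a_j\le2^{-n}$, and
let $u=\alpha\res n$. Then $a_i\in J_u$ for all $i\ge j$, so
\[
\sum_{i\ge j}b_i\le\theta(u)\le c\,4^k2^{-\rho n}
\le2c\,4^k(\alpha-a_j)^\rho .
\]
Enlarging the constant takes care of the finitely many other $j$.
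\end{proof}

The second lemma distributes the increments of $\alpha$ among the terms
of a mixture. Each increment goes to the terms that have so far
received the least per unit of weight. This is a weighted form of the
least attained service rule of queueing theory \cite{NW}.

\begin{lemma}\label{le:spend}
Let $\nu=\sum_ib_i\pi_{w_i}$ be a mixture whose weights satisfy
\eqref{eq:holder}. Then there are a constructive measure $\mu$ and a
constant $\delta>0$ such that $\mu(\lambda)=\alpha$ and
$\mu(w)\ge\delta\,\nu(w)^{1/\rho}$ for all $w$.
\end{lemma}

\begin{proof}
Write $p=1/\rho$, $\epsilon=C^{-p}$, and $T_j=\sum_{i\ge j}b_i$, so
that $\alpha-a_j\ge\epsilon T_j^p$. We maintain rational multipliers
$x_0,x_1,\ldots$, all initially zero. At stage $j$, compute the unique
rational $y_j>0$ with
\[
\sum_{i\le j}b_i\max(0,\,y_j-x_i)=a_{j+1}-a_j,
\]
and replace $x_i$ by $\max(x_i,y_j)$ for each $i\le j$. After this
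stage, $\sum_{i\le j}b_ix_i=a_{j+1}$.

From now on $x_i$ denotes the limiting value $\sup_{j\ge i}y_j$. These
values are nonincreasing in $i$, and $\sum_ib_ix_i=\alpha$ by monotone
convergence. Hence $\mu=\sum_ix_ib_i\pi_{w_i}$ is a constructive
measure with $\mu(\lambda)=\alpha$.

Fix $i$, and let $m\le i$ be least with $x_m=x_i$. If $m>0$, then
$\max(y_{m-1},x_m)=x_{m-1}>x_m$, so $y_{m-1}>y_j$ for all $j\ge m$. The
first $m$ multipliers therefore do not change after stage $m-1$, and
$\sum_{l<m}b_lx_l=a_m$. This equation is also true if $m=0$. It follows
that
\[
\epsilon T_m^p\le\alpha-a_m=\sum_{l\ge m}b_lx_l\le x_iT_m,
\]
and so $x_i\ge\epsilon T_m^{p-1}\ge\epsilon T_i^{p-1}$.

Now fix $w$ and let $R_i=\sum_{l\ge i}b_l\pi_{w_l}(w)$. These numbers
decrease from $\nu(w)$ to $0$, and $R_i\le T_i$. Thus
\[
\mu(w)\ge\epsilon\sum_iR_i^{p-1}(R_i-R_{i+1})
\ge\epsilon\int_0^{\nu(w)}z^{p-1}\,dz=\frac{\epsilon}{p}\,\nu(w)^p.
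\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\rho=r/t$. Assume (2), allowing $t=1$, and take $\nu$ from
Corollary \ref{co:mixture}. Lemmas \ref{le:holder} and \ref{le:spend}
give a constructive measure $\mu$ with $\mu(\lambda)=\alpha$ and
\[
\mu^{(t)}(w)\ge\delta\,2^{t|w|}\nu(w)^{t/r}
=\delta\bigl(\nu^{(r)}(w)\bigr)^{t/r}.
\]
So $\mu^{(t)}$ is successively $r$-optimal.

Now assume that $t<1$ and that $d=\mu^{(t)}$ witnesses (1). Then
$\alpha$ is left-c.e. We compute from $\alpha$ a sequence on which $d$
is bounded, using $k_n=\lceil tn\rceil$ bits of $\alpha$ to obtain $n$
bits. Define uniformly partial computable maps
$\varphi_n:\{0,1\}^{k_n}\to\{0,1\}^n$ by letting
$\varphi_0(\lambda)=\lambda$ and letting $\varphi_n(u)$ be the
$q_u$-successor of $\varphi_{n-1}(u\res k_{n-1})$. The strings
$\varphi_n(\alpha\res k_n)$ are all defined, and they are the prefixes
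of a sequence $S$. By \eqref{eq:succ},
\[
d(S\res n)\le2^{t-1}d(S\res(n-1))+1.
\]
As $2^{t-1}<1$, the gale $d$ is bounded on $S$. By optimality, $S$ is
strongly $r$-random.

Let $\nu$ be any constructive semimeasure, and put
\[
\xi(w)=\sum_{u:\ \varphi_{|w|}(u)=w}\nu(u).
\]
This function is constructive. It is a semimeasure because every string
mapped to $w0$ or $w1$ extends a string mapped to $w$. Moreover,
\[
\nu^{(\rho)}(\alpha\res k_n)\le2^{rn+1}\nu(\alpha\res k_n)
\le2\,\xi^{(r)}(S\res n),
\]
and the right side is bounded. Since $k_n$ takes every value in $\N$,
the supergale $\nu^{(\rho)}$ does not succeed on $\alpha$.
\end{proof}

\begin{remark}
The proof derives (1) from the conclusion of Lemma \ref{le:holder}
alone. Taking $t=1/2$ and $r=\rho/2$, we see that this conclusion
\emph{characterizes} strong $\rho$-randomness among positive left-c.e.\
reals. Inequalities of the form \eqref{eq:holder}, with the exponent
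left free, define the quasi Solovay reducibility of Kumabe, Miyabe,
Mizusawa, and Suzuki \cite{KMMS}.
\end{remark}

\section{Martingales and Multiplicative Optimality}

When $t=1$, the errors in the construction of $S$ above accumulate. A
weaker conclusion can be obtained by consulting the capital only
occasionally. Compressible sequences that defeat restricted classes of
constructive martingales are built by related methods in \cite{BFL}.

\begin{lemma}\label{le:mart}
Let $r\in(0,1]$ be computable. If $\alpha$ is the initial capital of a
successively $r$-optimal constructive martingale, then
$K(\alpha\res k)\ge rk-O(1)$.
\end{lemma}

\begin{proof}
Let $d=\mu^{(1)}$ be the martingale, and suppose that
$K(\alpha\res k)-rk$ is unbounded below. Let $w_0=\lambda$. Given $w_i$
and any $k>|w_i|+i$, extend $w_i$ to a string $w_{i+1}$ of length $k-i$
by repeatedly taking $q_{\alpha\res k}$-successors. By \eqref{eq:succ},
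the step to length $n$ raises $d$ by at most $2^{n-k}$, so
$d\le d(w_i)+2^{1-i}$ throughout the extension. Also
$K(w_{i+1})\le K(\alpha\res k)+c_i$, where $c_i$ does not depend on
$k$. We can therefore choose $k$ so that
$K(w_{i+1})\le r|w_{i+1}|-i$. The limit of the $w_i$ is not strongly
$r$-random, yet $d\le\alpha+4$ on its prefixes. This contradicts
optimality.
\end{proof}

\begin{corollary}
For computable $s\in(0,1]$, the initial capitals of the successively
$s$-optimal constructive $s$-gales are exactly the positive left-c.e.\
Martin-L\"of random reals.
\end{corollary}

\begin{proof}
Use Theorem \ref{th:main} with $r=t=s$, together with Lemma
\ref{le:mart} if $s=1$.
\end{proof}

For upper bounds on the complexity of a capital, we count the intervals
visited by its approximation.

\begin{lemma}\label{le:visit}
Let $\alpha=\sum_ie_i$ be the sum of a convergent computable series of
positive rationals. Let $V_k$ be the set of $u\in\{0,1\}^k$ such that
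$I_u$ contains a partial sum. Then the sets $V_k$ are uniformly c.e.,
$\alpha\res k\in V_k$, and
\[
|V_k|\le2+2\sum_i\min(1,2^ke_i).
\]
In particular, if $0<\rho<1$ and the series consists of $O(2^{\rho m})$
terms equal to $2^{-m}$ for each $m\in\N$, then $\cDim(\alpha)\le\rho$.
\end{lemma}

\begin{proof}
The partial sums are computable and eventually lie in
$I_{\alpha\res k}$. If $L$ terms are at least $2^{-k}$, these terms
split the partial sums into at most $L+1$ runs. A run of diameter $z$
meets at most $2^kz+2$ of the intervals, and the diameters add up to at
most the sum of the remaining terms. This proves the inequality. In the
special case it gives $|V_k|=O(2^{\rho k})$, so
$K(\alpha\res k)\le\rho k+O(\log k)$.
\end{proof}

\begin{theorem}\label{th:least}
Let $0<r<t\le1$ be computable. Among constructive $t$-gales $d$, the
minimum of $\cdim(d(\lambda))$ and the minimum of $\cDim(d(\lambda))$
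are both
\begin{enumerate}
\item $r/t$ if $d$ is required to be successively $r$-optimal, and
\item $1-t+r$ if $d$ is required to be multiplicatively $r$-optimal.
\end{enumerate}
In each case, every positive left-c.e.\ real whose constructive
dimension exceeds the minimum is the initial capital of such a gale.
\end{theorem}

\begin{proof}
In the first case, the lower bound follows from Theorem \ref{th:main}
and Lemma \ref{le:mart}, and the last assertion follows from Theorem
\ref{th:main}. To attain the bound we use a variant of the gales of
\cite{Hitchcock,Fenner}. Let
\[
\mu=\sum_{j\in\N}\ \sum_{w:\ \bd^{(r)}(w)>2^j}
2^{-\lfloor t|w|\rfloor}\pi_w .
\]
By \eqref{eq:kraft}, at most $2^{rn+1}$ terms have $|w|=n$, so
$O(2^{rm/t})$ weights equal $2^{-m}$. Thus $\mu$ is a mixture and
$\cDim(\mu(\lambda))\le r/t$. The gale $\mu^{(t)}$ is successively
$r$-optimal because $\mu^{(t)}\ge\log\bd^{(r)}$.

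For the second case let $s=1-t+r$, so $0<s<1$. Multiplication by
$2^{(1-t)|w|}$ maps the constructive $r$-supergales onto the
constructive $s$-supergales. Hence $\mu^{(t)}$ is multiplicatively
$r$-optimal if and only if $\mu^{(1)}$ is multiplicatively $s$-optimal,
and Lemma \ref{le:mart} gives the lower bound. To attain it, let
\[
\nu=\pi_\lambda+\sum_{j\in\N}\ \sum_{w:\ \bd^{(s)}(w)>2^j}
2^{j-|w|}\pi_w .
\]
By \eqref{eq:kraft}, every term of the double sum has $j<|w|$, and the
number with $|w|-j=m$ is at most $\sum_j2^{s(m+j)-j}=O(2^{sm})$. So
$\nu$ is a mixture with $\cDim(\nu(\lambda))\le s$. It has the required
optimality because
\[
\nu^{(1)}(w)\ge1+\sum_{j\in\N:\ 2^j<\bd^{(s)}(w)}2^j\ge\bd^{(s)}(w).
\]

Finally, let $\alpha>0$ be left-c.e.\ with $\cdim(\alpha)>s$, and
choose a rational $\rho$ strictly between $s$ and $\cdim(\alpha)$. Let
$2^{-m_i}$ be the weights of $\nu$. The numbers
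$b_i=2^{-\lfloor\rho m_i\rfloor}$ have finite sum, so Lemma
\ref{le:holder} gives
\[
\sum_{i\ge j}2^{-m_i}\le\Bigl(\sum_{i\ge j}b_i\Bigr)^{1/\rho}
=O(\alpha-a_j).
\]
Lemma \ref{le:spend}, with exponent 1, now yields a constructive
measure $\mu\ge\delta\nu$ with $\mu(\lambda)=\alpha$.
\end{proof}

The two minima differ by $(1-t)(1-r/t)$, which is positive for $t<1$.

We next show that the hypothesis $t<1$ in Theorem \ref{th:main} is
needed. A martingale can keep what it has won, so it can succeed
through many small gains, and these require less of its capital.

\begin{theorem}\label{th:fail}
For every computable $r\in(0,1)$ there is a successively $r$-optimal
constructive martingale whose initial capital is not strongly
$r$-random.
\end{theorem}

\begin{proof}
Take $\nu=\sum_ib_i\pi_{w_i}$ from Corollary \ref{co:mixture}, and put
\[
f_j(v)=2^{\lceil r|v|\rceil}\sum_{i\le j}b_i\pi_{w_i}(v),
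\qquad f(v)=\lim_jf_j(v).
\]
The set $H=\{v\mid f(v)>1\}$ is infinite and c.e., and it has
$O(2^{rn})$ strings of length $n$. If $f(v)>2$, let $j(v)$ be the least
$j$ with $f_j(v)>2$, and put $v$ into $G$ provided that at most
$|v|^{2/3}$ prefixes $v'$ of $v$ have $f_{j(v)}(v')>1$. Then $G$ is a
c.e.\ subset of $H$. With $\eta_n=1/\lceil(n+1)^{1/3}\rceil$, define
the mixture
\[
\mu=\sum_{v\in H}\eta_{|v|}2^{-|v|}\pi_v+\sum_{v\in G}2^{-|v|}\pi_v .
\]

A sequence $S$ that is not strongly $r$-random has infinitely many
prefixes $v$ with $f(v)>2$. Each one in $G$ contributes 1 to
$\mu^{(1)}$ on all its extensions. Each one outside $G$ has more than
$|v|^{2/3}$ prefixes in $H$, so $\mu^{(1)}(v)\ge|v|^{2/3}\eta_{|v|}$.
One of these cases occurs infinitely often, so $\mu^{(1)}$ succeeds on
$S$.

We claim that for all $N\ge1$,
\begin{equation}\label{eq:charge}
\sum_{v\in G,\ |v|\le N}2^{-\lceil r|v|\rceil}\le N^{2/3}\nu(\lambda).
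\end{equation}
For $v\in G$ let $E_v=\{i\le j(v)\mid f_i(v)>1\}$. The terms indexed by
$E_v$ raise the approximation to $f(v)$ from at most 1 to more than 2.
So if $|v|\le N$, then
\[
2^{-\lceil r|v|\rceil}\le\sum_{i\in E_v}b_i\pi_{w_i}(v)
=\sum_{i\in E_v}\ \sum_{z\sqsupseteq v,\ |z|=N}b_i\pi_{w_i}(z).
\]
Fix $i$ and $z$, and consider the $v\in G$ with $v\prefix z$ and
$i\in E_v$. If $v^*$ is the longest of them, all of them satisfy
$f_{j(v^*)}(v)\ge f_i(v)>1$, so there are at most $N^{2/3}$. Summing
over $v$ proves \eqref{eq:charge}.

Apply Lemma \ref{le:visit} to $\alpha=\mu(\lambda)$ and the weights
$e_i$ of $\mu$. It gives
\[
\sum_{k=1}^N2^{-rk}|V_k|\le O(1)+
2\sum_i\sum_{k=1}^N2^{-rk}\min(1,2^ke_i).
\]
Since $0<r<1$, the inner sum is both $O(e_i^r)$ and
$O(2^{(1-r)N}e_i)$. By the first bound and \eqref{eq:charge}, the
weights of strings of length at most $N$ contribute
\[
O\Bigl(\sum_{n\le N}\eta_n^r+N^{2/3}\Bigr)=O(N^{1-r/3}).
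\]
The other weights sum to $O(2^{-(1-r)N})$, so by the second bound they
contribute $O(1)$. Hence there is a constant $c$ such that for each
$N\ge1$, some $k\le N$ has $2^{-rk}|V_k|\le cN^{-r/3}$. Every string in
$V_N$ has a prefix in this $V_k$.

Choose a computable sequence $N_l$ with $cN_l^{-r/3}\le4^{-l}$. The
sets $A_l=V_{N_l}$ satisfy the hypothesis of Lemma \ref{le:cover} with
$s=r$, and each contains a prefix of $\alpha$. So $\alpha$ is not
strongly $r$-random.
\end{proof}

\section{Individual Sequences}

We now limit the information in the capital and ask which exponents
still permit success on a given set.

\begin{definition}
For $\rho\in(0,1]$ and nonempty $X\subseteq\C$, let $\cdim_\rho(X)$ be
the infimum of the computable $t\ge0$ for which there is a constructive
$t$-gale $d$ with $X\subseteq S^\infty[d]$ and
$\cDim(d(\lambda))\le\rho$. Write $\cdim_\rho(S)$ for
$\cdim_\rho(\{S\})$.
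\end{definition}

A \emph{model} is a nonempty set $A$ of strings of a common length. We
identify models with strings by a computable bijection, write $A_p$ for
the model output by $p\in\dom U$, and put
$\ell(A)=\lceil\log|A|\rceil$. Define
\[
K_\rho(w)=\min\{K(A)/\rho+\ell(A)\mid
A\text{ is a model containing }w\}.
\]
This is a Legendre transform of Kolmogorov's structure function
\cite{VV}, which gives the least $\log|A|$ available under each bound
on $K(A)$. Two-part codes with extra weight on the model appear in work
of Barron and Cover \cite{BC}, and the weight 2 is used in the coarse
sophistication of Antunes and Fortnow \cite{AF}.

\begin{theorem}\label{th:code}
For all $\rho\in(0,1]$ and nonempty $X\subseteq\C$,
\[
\cdim_\rho(X)=\sup_{S\in X}\ \liminf_{n\to\infty}
\frac{K_\rho(S\res n)}{n}.
\]
\end{theorem}

\begin{proof}
Let $R$ be the right side. The models $\{0,1\}^n$ show that $R\le1$.
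Given a rational $t>R$, choose a rational $\tau\in(0,\rho]$ with
$(\rho/\tau)R<t$, and define the constructive measure
\[
\mu=\sum_{p\in\dom U}\frac{2^{-|p|/\tau}}{|A_p|}\sum_{v\in A_p}\pi_v .
\]
Its total mass is $\sum_{p\in\dom U}2^{-|p|/\tau}$, whose first $n$
bits have complexity $\tau n+o(n)$ by a theorem of Tadaki
\cite{Tadaki02}. Also $\mu(w)\ge2^{-K_\tau(w)}$ and
$K_\tau\le(\rho/\tau)K_\rho$, so $\mu^{(t)}$ succeeds on all of $X$.
Thus $\cdim_\rho(X)\le R$.

Conversely, let $d=\mu^{(t)}$ be a gale as in the definition, and let
$\alpha=d(\lambda)$. In the notation of Lemma \ref{le:read}, with
$q(k)=q_{\alpha\res k}$, put $\Delta_0=\mu_{q(0)}$ and
$\Delta_k=\mu_{q(k)}-\mu_{q(k-1)}$ for $k\ge1$. Then $\Delta_k\ge0$,
and $\sum_{|v|=n}\Delta_k(v)=O(2^{-k})$ uniformly in $n$.

Suppose that $|w|=n$ and $d(w)\ge2$, and let $N=\lceil tn\rceil$. Then
\[
\sum_{k\le N}\Delta_k(w)\ge\mu(w)-2^{-N}\ge2^{-N}.
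\]
So for some $k\le N$ the string $w$ lies in
\[
A=\{v\in\{0,1\}^n\mid\Delta_k(v)\ge2^{-N}/(N+1)\}.
\]
We have $\ell(A)\le tn-k+O(\log n)$. The model $A$ is computable from
$\alpha\res k$ and $n$, so $K(A)\le\rho k+o(n)$, uniformly in $k\le N$.
Hence $K_\rho(w)\le tn+o(n)$. Every $S\in X$ has infinitely many such
prefixes $w$, so $R\le t$.
\end{proof}

In particular, $\cdim_\rho(X)=\sup_{S\in X}\cdim_\rho(S)$. For $\rho=1$
the capital is unrestricted and $K_1(w)=K(w)+O(\log|w|)$, so we recover
the fact that gales suffice for constructive dimension.

The last theorem describes how $\cdim_\rho(S)$ can depend on $\rho$. It
is a counterpart of the theorem of Vereshchagin and Vit\'anyi \cite{VV}
on the possible structure functions of a string. Here all the prefixes
of one sequence must be controlled together.

\begin{theorem}
A function $F:(0,1]\to[0,1]$ has the form $F(\rho)=\cdim_\rho(S)$ for
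some $S\in\C$ if and only if $F(\rho)=g(1/\rho)$ for some concave
function $g:[0,\infty)\to[0,1]$.
\end{theorem}

\begin{proof}
Given $S$, the function
\[
g(\beta)=\liminf_{n\to\infty}\frac1n
\min_{A\ni S\res n}\bigl(\beta K(A)+\ell(A)\bigr)
\]
takes values in $[0,1]$. It is concave, being a limit inferior of
concave functions, and $\cdim_\rho(S)=g(1/\rho)$ by Theorem
\ref{th:code}.

Conversely, let $g$ be given. Let $(a_j,b_j)_{j\in\N}$ list, each
infinitely often, the rational pairs $(a,b)$ with $a>0$, $0\le b<1$,
and $a\beta+b\ge g(\beta)$ for all $\beta\ge1$. The pair $(1,0)$ is one
of them. A supporting line of $g$ at a point $\beta\ge1$ with
$g(\beta)<1$ has nonnegative slope and intercept in $[0,1)$. Therefore
the functions
\[
g_j(\beta)=\min(1,\ a_0\beta+b_0,\ \ldots,\ a_j\beta+b_j)
\]
decrease to $g$ on $[1,\infty)$.

Call a program $p$ with $A_p\subseteq\{0,1\}^m$ \emph{$j$-cheap} if
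\begin{equation}\label{eq:cheap}
\beta|p|+\ell(A_p)<g_j(\beta)\,m\qquad\text{for some }\beta\ge1.
\end{equation}
For fixed $j$ this is a finite system of rational linear inequalities
in $\beta$, so it is decidable from $p$ and $A_p$. It implies
$|A_p|\le2^{m-|p|}$. Let
\[
D_j(w)=\sum_{p\ j\text{-cheap}}\ \sum_{v\in A_p}\pi_w(v).
\]
Each inner sum is a martingale in $w$, and
$D_j(\lambda)\le\Omega<1$. Also $D_{j+1}\le D_j$. If $D_j(w)<1$, then
no prefix of $w$ lies in the model of a $j$-cheap program.

Fix $j$ and $w$ with $D_j(w)<1$, and write $(a,b)=(a_j,b_j)$. We claim
that for all large $n$ there are a model $E\subseteq\{0,1\}^n$ and an
extension $x\in E$ of $w$ such that
\[
D_j(x)<1,\qquad K(E)\le an+o(n),\qquad \ell(E)\le bn+o(n).
\]

Fix a rational $\epsilon>0$ with $D_j(w)\le1-2\epsilon$. From
$\Omega\res\lceil an\rceil$, compute a finite set $P\subseteq\dom U$
with $\sum_{p\in\dom U\setminus P}2^{-|p|}\le2^{-an}$. Write
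$D_j=D'+D''$, where $D'$ collects the programs in $P$. Let
$L=\lceil bn+\sqrt n\,\rceil$, so that $|w|\le L\le n$ for large $n$.
By Markov's inequality, at least $\epsilon2^{L-|w|}$ extensions of $w$
of length $L$ have $D'\le1-\epsilon$. Extend each such string to length
$n$, always appending the least bit that does not increase $D'$, and
let $E$ be the resulting set. It satisfies the bounds on $K(E)$ and
$\ell(E)$.

It remains to find $x\in E$ with $D''(x)<\epsilon$. Let
$\pi=|E|^{-1}\sum_{x\in E}\pi_x$ and $c=2^{|w|}/\epsilon$. The strings
in $E$ have distinct prefixes of length $L$, so for $|v|=m$,
\[
\pi(v)\le
\begin{cases}
c\,2^{-m}&\text{if }m\le L,\\
c\,2^{-L-\max(0,\,m-n)}&\text{if }m>L.
\end{cases}
\]
Let $p\notin P$ be $j$-cheap, with $A_p\subseteq\{0,1\}^m$. If
$m\le L$, then $\sum_{v\in A_p}\pi(v)\le c\,2^{-|p|}$. If $m>L$, take
$\beta$ as in \eqref{eq:cheap}. Since $0\le g_j(\beta)\le1$ and
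$|p|\ge an$,
\[
\ell(A_p)-\max(0,m-n)\le g_j(\beta)n-\beta|p|
\le bn+\beta(an-|p|)\le bn+an-|p|,
\]
and so $\sum_{v\in A_p}\pi(v)\le c\,2^{an-\sqrt n-|p|}$. Summing over
$p$ shows that the average of $D''$ on $E$ is at most
$c(2^{-an}+2^{-\sqrt n})$. This is less than $\epsilon$ for large $n$,
which proves the claim.

Starting from $\lambda$, apply the claim for $j=0,1,\ldots$ in turn,
each time taking a proper extension so long that both error terms are
at most $2^{-j}n$. Let $S$ be the limit, and let $\beta\ge1$. For each
prefix $v$ of $S$ there is a $j$ such that $v$ lies in the model of no
$j$-cheap program, so $K_{1/\beta}(v)\ge g(\beta)|v|$. On the other
hand, $\liminf_nK_{1/\beta}(S\res n)/n$ is at most 1, and the models
$E$ show that it is at most every $a_j\beta+b_j$. By Theorem
\ref{th:code}, $\cdim_{1/\beta}(S)=g(\beta)$.
\end{proof}

In two cases we have found the least dimension of the capital without
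identifying all the capitals.
\begin{enumerate}
\item For computable $0<r<1$, which reals are the initial capitals of
successively $r$-optimal constructive martingales? They all satisfy
$K(\alpha\res n)\ge rn-O(1)$, and they properly include the positive
left-c.e.\ strongly $r$-random reals.
\item For computable $0<r<t\le1$, which left-c.e.\ reals of dimension
exactly $1-t+r$ are the initial capitals of multiplicatively
$r$-optimal constructive $t$-gales?
\end{enumerate}

\end{document}
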